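# Utilizing Prior Solutions to Compose Tasks with Different Dynamics in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), task composition builds the solution of a new task from a library of solved ones. Existing composition rules need the tasks to share their dynamics, or else leave an error that further learning must remove. In this work, we give zero-shot composition rules of arbitrary accuracy for entropy-regularized tasks whose rewards and dynamics both differ arbitrarily. The rules multiply powers of the library's policies, and they do not depend on the environment or its size.

Let $H$ be the effective horizon, $\beta\ge1$ the inverse temperature and $\varepsilon$ the accuracy. For small $\varepsilon$, we show that $\Theta_d\big((\beta H^{3/2}\log(1/\varepsilon))^d\big)$ solved tasks are necessary and sufficient to solve every mixture of $d+1$ primitive tasks. For a large number $M$ of primitives, a library polynomial in $M$ suffices, and at fixed $\beta$ and $H$ the optimal size is $M^{\Theta(\log(1/\varepsilon))}$. The lower bounds allow adaptive, randomized libraries and arbitrary rules. Both upper bounds follow from a continuation of the soft Bellman equation to complex transition kernels.

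## Introduction

An RL agent that has solved many related tasks should not have to start afresh on the next one. Composition is an attractive way to achieve this, since a formula applied to stored solutions takes the place of training. Most of its theory concerns agents whose goals change while their world stays fixed.

Often the world changes too. A robot trained on a few floor types meets a different amount of slip, or a controller trained under several failure modes meets them in new proportions. A trajectory of the new task can alternate between the primitive dynamics and reach states that no primitive reaches alone. It is therefore unclear whether a modest number of prior solutions can determine the new one.

Adamczyk et al. (2023a) derived exact corrective value functions for a change of dynamics and for a composition of rewards. Each correction solves another RL problem, which must be learned for every new task. They closed by asking for a notion of composition in which the dynamics may differ as well.

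We answer this question for mixtures and related families of tasks. We first show that the optimal soft value function is analytic in the dynamics, on a region independent of the numbers of states and actions. From this we derive two explicit rules whose corrective value function is as small as desired. The first is for families with few parameters, and the second is for mixtures of many primitives. We then prove that the first uses the optimal number of solved tasks up to a constant factor, and that the second has the optimal dependence on accuracy in its exponent.

## Prior Work

Exact composition is known for tasks that differ only in terminal rewards, under restrictions on the dynamics (Todorov 2009; van Niekerk et al. 2019; Nangue Tasse et al. 2020). For globally varying rewards, there are bounds (Haarnoja et al. 2018; Adamczyk et al. 2023b), learned corrections (Hunt et al. 2019; Adamczyk et al. 2023a) and successor features (Barreto et al. 2017). In all of these composition results, the dynamics are shared.

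Linear combinations of dynamics were studied by Modi et al. (2020), with the aim of learning the weights. Closest to our question, Nikulski et al. (2026) extend successor features to linearly parameterized dynamics. Their transferred values are exact for the first transition, and the remaining error is bounded. Rakhsha et al. (2022) correct a solution across dynamics through repeated queries to the target environment. Letcher et al. (2026) recover the transition kernel itself from sufficiently rich sets of value functions.

To our knowledge, the best earlier guarantee that is both zero-shot and independent of the state space comes from covering the family and applying the simulation lemma (Kearns and Singh 2002). It uses $(\mathrm{poly}(H)/\varepsilon)^d$ tasks, which is polynomial in $1/\varepsilon$ and exponential in the number of primitives.

Our proofs borrow several ideas. The factor $H^{3/2}$ is familiar from the total variance argument of Azar et al. (2013). Zero-free regions, and invariant complex domains for recursions, come from the study of partition functions (Barvinok 2016; Peters and Regts 2019). Extrapolation of Bernstein polynomials goes back to Butzer (1953), and dimension-free expansions for functions of empirical measures appear in Chassagneux et al. (2022). The lower bounds use a standard trace estimate for widths (Pinkus 1985).

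## Preliminaries

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a prior policy $\pi_0>0$, an inverse temperature $\beta>0$ and a discount factor $\gamma\in[1/2,1)$. A task is a kernel $p(r,s'|s,a)$ on a finite set of outcomes $(r,s')\in[0,1]\times\mathcal S$. Thus $p$ specifies both rewards and dynamics.

The value $V^\pi$ is the expected discounted sum of $r_t-\beta^{-1}\mathrm{KL}(\pi(\cdot|s_t)\|\pi_0(\cdot|s_t))$. The optimal action-value function $Q^*$ is the limit of the backup

$$
Q^{(j+1)}(s,a)=\sum_{r,s'}p(r,s'|s,a)\Big[r+\frac\gamma\beta\log \mathbb E_{a'\sim\pi_0}e^{\beta Q^{(j)}(s',a')}\Big],\qquad Q^{(0)}=0. \tag{1}
$$

The optimal policy is $\pi^*\propto\pi_0e^{\beta Q^*}$. A policy is *$\varepsilon$-optimal* if $V^*-V^\pi\le\varepsilon$ at every state. We assume $\beta\varepsilon\le1$ and write

$$
H=\frac1{1-\gamma},\qquad \Lambda=1+\beta H,\qquad \ell=\log\frac{H\Lambda}{\beta\varepsilon}.
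$$

**Definition (Composition of Dynamics).** The *mixture* of primitive tasks $p^{(1)},\dots,p^{(M)}$ with probability vector $w$ is $p_w=\sum_i w_ip^{(i)}$. A *$d$-parameter composition* is a family of tasks $p_x$, $x\in[0,1]^d$, that is affine in each coordinate separately.

The primitives need not resemble one another, and their supports may be disjoint. Mixtures of $d+1$ primitives form a $d$-parameter composition, through $w_1=x_1$, $w_2=(1-x_1)x_2$, and so on. Other examples are $d$ independent faults with rates $x_i$, and $d$ regions with separate slip probabilities.

**Definition (Zero-Shot Scheme).** A scheme with *library size* $N\ge1$ selects $N$ tasks from the family and receives their optimal action-value functions. With no other access to the environment, it must then give an $\varepsilon$-optimal policy for every task in the family.

The size $N$ may not depend on $\mathcal S$, $\mathcal A$ or the primitives. In the lower bounds, the selection may be adaptive and randomized, and the scheme need only succeed with probability $1/2$.

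## Complex Change of Dynamics

To interpolate between solved tasks, we need to know how smoothly a solution depends on its kernel. We therefore let the rows $p(\cdot|s,a)$ be complex vectors that sum to one, and ask when Equation (1) still makes sense. Set

$$
\chi=\frac{1}{15\Lambda\sqrt H},\qquad L=36H\Lambda .
$$

All proofs are in the Appendix.

**Theorem 1.** *Suppose each row of a complex kernel $p$ sums to one and satisfies at least one of the following:*

*(a) its $\ell_1$ norm is at most $\sqrt{1+\chi^2}$;*

*(b) it is within $\ell_1$ distance $1/L$ of a probability vector.*

*Then every iterate of Equation (1), taken with the principal logarithm, is well defined and holomorphic near $p$, and $|\beta Q^{(j)}(s,a)|\le3\Lambda$. Consequently $Q^*$ extends holomorphically, with the same bound, to the kernels whose rows satisfy (a) or (b) strictly.*

Condition (b) has the scale of the simulation lemma. Condition (a) permits imaginary parts of size about $\chi$, which is larger by a factor of order $\sqrt H$. The reason is that such a perturbation acts only through the variance of the next value, and that variance cannot be large at every step.

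## Composition of Dynamics

Our rules take a signed average of stored solutions. The next lemma turns such an average into a policy.

**Lemma 2.** *Let $\widehat Q=\sum_jc_jQ_j^*$, where the $c_j$ are real and sum to one. Then $\widehat\pi\propto\pi_0e^{\beta\widehat Q}$ satisfies*

$$
\widehat\pi(a|s)\propto\prod_j\pi_j^*(a|s)^{c_j}. \tag{2}
$$

*It is $\varepsilon$-optimal for every task with $\beta\|\widehat Q-Q^*\|_\infty\le\sqrt{\beta\varepsilon/H}$.*

Only the library's policies are needed to act. In particular, each library task may have been trained with its own shaping potential.

For a $d$-parameter composition, take the Chebyshev points $y_j=(1+\cos(j\pi/n))/2$, $0\le j\le n$, with Lagrange polynomials $l_j$. Define

$$
\widehat Q_x=\sum_{j_1,\dots,j_d}l_{j_1}(x_1)\cdots l_{j_d}(x_d)\;Q^*_{(y_{j_1},\dots,y_{j_d})}. \tag{3}
$$

**Theorem 3 (Few Parameters).** *Let $\lambda_n=1+\frac2\pi\log(n+1)$. For every $d$-parameter composition and every $x$,*

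$$
\beta\|\widehat Q_x-Q_x^*\|_\infty\le\frac{12d\Lambda\lambda_n^{d-1}}{\chi}(1+\chi)^{-n}.
$$

*Hence there is a zero-shot scheme with library size $O_d\big((\Lambda\sqrt H\,\ell)^d\big)$.*

The difference $Q_x^*-\widehat Q_x$ plays the role of the corrective value function of Adamczyk et al. (2023a). It decays geometrically in $n$ for all new tasks at once, so it no longer has to be learned. Errors in the stored solutions are amplified by at most $\lambda_n^d$.

**Remark 4.** The discount factor and the temperature each cost one more parameter. Moving to a zero-reward absorbing state with probability $1-x$ changes the discount to $x\gamma$. Erasing the reward with probability $1-x$ gives the optimal policy for inverse temperature $x\beta$.

## Composition of Many Primitives

The grid in Equation (3) grows exponentially with the number of primitives. We now ask whether solutions that each involve only a few primitives can be combined to solve a mixture of all of them.

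Draw $k$ independent indices from $w$, and let $\widehat w_k$ be their empirical distribution. The expectation $\mathbb E\,Q^*_{\widehat w_k}$ is a weighted average of at most $M^k$ solutions, drawn from a set that does not depend on $w$. With $k_0=\lceil1000L^2\rceil$, define

$$
\widehat Q_w=\sum_{i=1}^n\frac{(-1)^{n-i}\,i^n}{i!\,(n-i)!}\;\mathbb E\,Q^*_{\widehat w_{ik_0}}. \tag{4}
$$

**Theorem 5 (Many Primitives).** *For any $M\ge2$ primitives and every $w$,*

$$
\beta\|\widehat Q_w-Q^*_w\|_\infty\le9\Lambda\,2^{-n}.
$$

*Hence there is a zero-shot scheme with library size $M^{O(H^2\Lambda^2\ell)}$.*

No library task needs to be close to the target. If $w$ is uniform over many primitives with disjoint supports, every library kernel is at total variation distance nearly one from $p_w$. The absolute weights in Equation (4) sum to at most $(2e)^n$, so the precision required of the library is independent of $M$.

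**Corollary 6.** *For un-regularized RL and $\varepsilon\le1$, a library of $M^{\mathrm{poly}(H,\log|\mathcal A|,1/\varepsilon)}$ entropy-regularized solutions gives an $\varepsilon$-optimal policy for every mixture of $M\ge2$ primitives.*

## Size of the Library

The rules above are linear and their libraries are fixed in advance. One might hope to do better with a nonlinear rule, or by choosing each task after seeing the earlier solutions. The following results limit all such schemes.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. If $\beta\ge1$ and $\varepsilon\le c(\beta H)^{-5}$, every zero-shot scheme for mixtures of $d+1$ primitives has*

$$
N=\Omega_d\big((\beta H^{3/2}\log(1/\varepsilon))^d\big).
$$

In this range $\Lambda=\Theta(\beta H)$ and $\ell=\Theta(\log(1/\varepsilon))$. Theorem 3 is therefore optimal in the horizon, the temperature and the accuracy simultaneously. It also follows that, for $\beta\ge1$, the value of $\chi$ in Theorem 1 is optimal up to a constant factor.

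**Theorem 8.** *Suppose $\beta H\ge1$ and $\beta\varepsilon\le10^{-7}$. Let $m=\lfloor \frac H6\log\frac1{\beta\varepsilon}\rfloor$. If $M\ge4m^4$, every zero-shot scheme for mixtures of $M$ primitives has*

$$
N+2\ge\tfrac9{16}(M/4)^{m/2}.
$$

Together with Theorem 5, this shows that at fixed $\beta$ and $H$ the optimal exponent of $M$ is $\Theta(\log(1/\varepsilon))$. Both lower bounds use only two actions.

## Discussion

Tasks with different dynamics can be composed without further learning, from a library whose size is independent of the environment. The primitive solutions alone are insufficient, and by Theorem 7 no library of bounded size gives an exact rule. With a library of suitable mixtures, however, the product of policies in Equation (2) reaches any accuracy.

For sim-to-real transfer, the results say which simulators to train in when the real system belongs to a known family. With few parameters, the Chebyshev grid is optimal up to constants. With many primitives, sparse mixtures suffice. Once the real parameters are identified, the policy is available without retraining.

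## Limitations and Future Work

For many primitives, the dependence of the exponent on $\beta$ and $H$ remains open. When $\beta\ge1$, the coefficient of $\log(1/\varepsilon)$ lies between orders $H$ and $\beta^2H^4$. Either value is large at long horizons, so practical libraries will have to exploit further structure. Theorem 7 covers $\beta\ge1$ and inverse-polynomial or finer accuracy, and we have not determined the optimal size outside this range.

The lower bounds use very large state spaces and require success at every state. Smaller libraries may suffice for small environments or for a single initial state. We also assume that the new task's parameters are known, and we report no experiments.

## Appendix Overview

We prove the results in the order stated. Two auxiliary lemmas precede the lower bounds.

## Proofs

### Proof of Theorem 1

We find a region $R\subset\mathbb C$ that is preserved by the average over actions and by the average over outcomes. Write $z=X+iY$. For $j=1,2$, let

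$$
\|z\|_j^2=(X/a_j)^2+(Y/b_j)^2,\qquad E_j=\{z:\|z-c_j\|_j\le1\},
$$

with the following parameters.

| $j$ | $c_j$ | $a_j$ | $b_j$ | $\kappa_j$ |
|---|---|---|---|---|
| 1 | $-\Lambda$ | $3\Lambda$ | $1/4$ | $1/3$ |
| 2 | $6\Lambda$ | $7\Lambda$ | $7\sqrt\Lambda/4$ | $1/7$ |

Let $R=E_1\cap E_2$. On $R$ we have $-\Lambda\le X\le2\Lambda$ and $|Y|\le1/4$, so $|z|\le3\Lambda$. Every real $z\in[0,\beta H]$ satisfies $\|z-c_j\|_j\le1-\kappa_j$.

**Step 1: the set $\exp(R)$ is convex.** For distinct $z_0,z_1\in R$, consider

$$
z(t)=\log\big((1-t)e^{z_0}+te^{z_1}\big),\qquad 0\le t\le1.
$$

Sectors and discs are convex, so $|Y|\le1/4$ and $X\le2\Lambda$ along this curve. Also $e^X\ge\operatorname{Re}e^z\ge e^{-\Lambda}\cos(1/4)$, so $X>-\Lambda-1$.

Write $z'=u+iv$, which is nonzero. Since $z''=-(z')^2$, we have $X''=v^2-u^2$ and $Y''=-2uv$. Fix $j$, and put $\alpha=b_j^2/a_j^2$, $\zeta=X-c_j$ and $f=\alpha\zeta^2+Y^2$. At a critical point of $f(t)$ we have $\alpha\zeta u+Yv=0$, and hence

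$$
\tfrac12f''=\alpha u^2+v^2+\alpha\zeta(v^2-u^2)-2Yuv=\alpha(1+\zeta)u^2+(1+\alpha\zeta)v^2 .
$$

For $j=1$ this is positive, because $\zeta>-1$ and $\alpha<1$.

For $j=2$ we have $\alpha=1/(16\Lambda)$, so $\eta=-\alpha\zeta$ lies in $[1/4,1/2]$. Then $u=Yv/\eta$ and $v\ne0$, which gives

$$
\tfrac12f''\ge(1-\eta-Y^2/\eta)\,v^2\ge v^2/4>0 .
$$

In both cases $f$ has no interior maximum. The curve therefore stays in $E_1\cap E_2$.

**Step 2: the average over outcomes preserves $R$.** Let $U:\mathcal S\to R$ and put

$$
Z(r,s')=\beta r+\gamma U(s')=(1-\gamma)\beta Hr+\gamma U(s').
$$

Fix $j$ and drop it from the notation. The triangle inequality gives $\|Z-c\|\le1-\kappa/H$. Let $p$ denote one row of the kernel. We show that $\|\sum pZ-c\|\le1$, using $|z|/a\le\|z\|\le|z|/b$.

Under (a), let $\mu=|p|/\sum|p|$, and let $g=p/\mu$ on its support. Then $\mathbb E_\mu g=1$ and $\mathbb E_\mu|g-1|^2=(\sum|p|)^2-1\le\chi^2$. With $\bar Z=\mathbb E_\mu Z$,

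$$
\sum pZ=\bar Z+\mathbb E_\mu[(g-1)(Z-\bar Z)].
$$

Let $\sigma^2=\mathbb E_\mu\|Z-\bar Z\|^2$. By Cauchy–Schwarz, the last term has norm at most $\chi\sigma a/b$. The norm is Euclidean, so $\|\bar Z-c\|^2+\sigma^2\le(1-\kappa/H)^2$. A second use of Cauchy–Schwarz gives

$$
\Big\|\sum pZ-c\Big\|\le\sqrt{1+\chi^2a^2/b^2}\,(1-\kappa/H).
$$

This is at most one when $\chi^2a^2/b^2\le2\kappa/H$. That condition holds for both ellipses, since its left side is $144/(225H)$ for $j=1$ and $16/(225\Lambda H)$ for $j=2$.

Under (b), let $\mu$ be the nearby probability vector. Since $Z\in R$, we have $|\sum(p-\mu)Z|\le3\Lambda/L=1/(12H)$. The norm of this difference is at most $1/(12Hb)\le\kappa/H$ for both ellipses, which again suffices.

**Step 3: induction.** We have $\beta Q^{(0)}=0\in R$. Suppose an iterate $\beta Q$ takes values in $R$. By Step 1, $\mathbb E_{\pi_0}e^{\beta Q}$ lies in $\exp(R)$, which is inside the open right half-plane. Its principal logarithm is therefore holomorphic near $p$ and lies in $R$. By Step 2, the next iterate, multiplied by $\beta$, also takes values in $R$.

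The kernels satisfying the strict inequalities form a connected open subset of the affine space of complex kernels. The iterates are uniformly bounded there. They converge on the real positive kernels, which form a set of uniqueness for holomorphic functions. Montel's theorem then gives convergence to a holomorphic extension of $Q^*$. ∎

### Proof of Lemma 2

Equation (2) follows from $\pi_j^*\propto\pi_0e^{\beta Q_j^*}$ and $\sum_j c_j=1$.

Fix a state, let $g=\beta(\widehat Q-Q^*)$, and let $\pi_t\propto\pi^*e^{tg}$. Then

$$
\mathrm{KL}(\widehat\pi\|\pi^*)=\int_0^1t\operatorname{Var}_{\pi_t}(g)\,dt\le\tfrac12\|g\|_\infty^2 .
$$

Subtracting the Bellman equation of any policy $\pi$ from the optimal one gives the standard identity

$$
V^*(s)-V^\pi(s)=\frac1\beta\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi^*(\cdot|s_t)\big). \tag{5}
$$

For $\widehat\pi$, the right side is at most $H\|g\|_\infty^2/(2\beta)\le\varepsilon$. ∎

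### Proof of Theorem 3

We use two facts about interpolation at the points $y_j$ (Trefethen 2013, Theorems 8.2 and 15.2, rescaled to $[0,1]$). First, the interpolation operator has sup norm at most $\lambda_n$. Second, if $f$ is holomorphic and bounded by $A$ on the ellipse $|z|+|1-z|<(\rho+\rho^{-1})/2$, where $\rho>1$, then the error is at most $4A\rho^{-n}/(\rho-1)$.

Fix all coordinates but one at real values, and call the remaining coordinate $z$. The kernel is $(1-z)p'+zp''$ for two tasks $p'$ and $p''$, so its rows have $\ell_1$ norm at most $|z|+|1-z|$. Theorem 1(a) therefore applies on the ellipse with $\rho=\chi+\sqrt{1+\chi^2}\ge1+\chi$. Interpolating $\beta Q^*$ in this coordinate has error at most $12\Lambda\chi^{-1}(1+\chi)^{-n}$.

Let $I_i$ denote interpolation in coordinate $i$. The stated bound follows from

$$
\mathrm{Id}-I_1\cdots I_d=\sum_{i=1}^dI_1\cdots I_{i-1}(\mathrm{Id}-I_i).
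$$

The weights in Equation (3) sum to one. Since $\log(1/\chi)=O(\ell)$, some $n=O_d(\ell/\chi)$ meets the condition of Lemma 2. ∎

### Proof of Theorem 5

Fix $(s,a)$ and an iterate of Equation (1). Let $F(z)$ be $\beta$ times its value for the kernel $\sum_i z_ip^{(i)}$, where $\sum_iz_i=1$. By Theorem 1(b), $F$ is holomorphic and bounded by $A=3\Lambda$ within $\ell_1$ distance $1/L$ of the simplex. It suffices to prove the bound for $F$ and then pass to the limit of the iterates.

Let $J_1,J_2,\dots$ be independent draws from $w$, and put $h_i=e_{J_i}-w$, where $e_J$ is a coordinate vector. Then $\mathbb Eh_i=0$, the $\ell_1$ norm of $h_i$ is at most 2, and $\widehat w_k=w+k^{-1}\sum_{i\le k}h_i$.

**Step 1: mixed differences are small on average.** Let $v$ be independent of $h_1,\dots,h_j$. Suppose $v+\sum_it_ih_i$ lies in the simplex for all $t\in[0,x]^j$. We claim that

$$
\Big|\mathbb E\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}F\Big(v+x\sum_{i\in S}h_i\Big)\Big|\le A(2jLx)^{2j}. \tag{6}
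$$

Put $G(t)=F(v+\sum_i t_ih_i)$. Let $\Delta_i$ take the difference between $t_i=x$ and $t_i=0$, and let $\partial_i^0$ differentiate at $t_i=0$. The sum in Equation (6) is $\prod_i\Delta_iG$.

Its expectation is unchanged if each $\Delta_i$ is replaced by $\Delta_i-x\partial_i^0$. Indeed, any term containing $\partial_i^0$ is linear in $h_i$ and has mean zero. By Taylor's formula, the new expression has modulus at most $(x^2/2)^j\sup|\partial_1^2\cdots\partial_j^2G|$. Cauchy's estimate on the polydisc of radius $1/(2jL)$ bounds this derivative by $2^jA(2jL)^{2j}$, proving the claim.

**Step 2: expansion in $1/k$.** We show that there is a polynomial $P$ of degree less than $n$, with $P(0)=F(w)$, such that

$$
|\mathbb EF(\widehat w_k)-P(1/k)|\le3A\,(32e\,nL^2/k)^n\qquad\text{for all }k\ge1. \tag{7}
$$

For $j<n$, let $D_j(x)$ be the expectation in Equation (6) with $v=w$, now for complex $x$. On $|x|\le1/(2nL)$ it is holomorphic and bounded by $2^jA$. By Equation (6), it vanishes to order at least $2j$ at zero. The Schwarz lemma gives $|D_j(x)|\le2^jA(2nL|x|)^{2j}$. On the same disc, $\big|\binom{1/x}{j}\big|\le(2/|x|)^j/j!$. Hence

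$$
\Psi(x)=\sum_{j<n}\binom{1/x}{j}D_j(x)
$$

is holomorphic, with $\Psi(0)=F(w)$ and $|\Psi(x)|\le A\exp(16n^2L^2|x|)$. In particular, $|\Psi|\le Ae^n$ for $|x|\le x_0=1/(16nL^2)$. Let $P$ be its Taylor polynomial of degree $n-1$, and put $y=1/(kx_0)$.

Suppose first that $y\le1/2$. Define $g(i)=\mathbb EF(w+(h_1+\dots+h_i)/k)$ for $0\le i\le k$. By exchangeability, its forward differences satisfy $\Delta^jg(0)=D_j(1/k)$. Newton's formula with remainder reads

$$
g(k)=\Psi(1/k)+\sum_{i=0}^{k-n}\binom{k-1-i}{n-1}\Delta^ng(i).
$$

All points $w+\sum_{i\le k}t_ih_i$ with $0\le t_i\le1/k$ lie in the simplex. Equation (6) therefore bounds the remainder by $\binom knA(2nL/k)^{2n}\le A(ey/4)^n$. Cauchy's estimates give $|\Psi(1/k)-P(1/k)|\le2A(ey)^n$.

If instead $y>1/2$, then

$$
|\mathbb EF(\widehat w_k)|+|P(1/k)|\le A+Ae^n\sum_{j<n}y^j\le3A(2ey)^n .
$$

Equation (7) follows in both cases.

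**Step 3: extrapolation.** Let $c_i$ be the coefficients in Equation (4). For $0\le j<n$, the sum $\sum_ic_ii^{-j}$ is the $n$th forward difference of $t^{n-j}$ at zero, divided by $n!$. It equals one for $j=0$ and zero otherwise. Hence $\sum_ic_i=1$ and $\sum_ic_iP(1/(ik_0))=F(w)$.

Also $\sum_i|c_i|i^{-n}\le2^n/n!\le(2e/n)^n$. By Equation (7), the total error is at most

$$
3A\,(64e^2L^2/k_0)^n\le9\Lambda\,2^{-n}.
$$

Lemma 2 applies with $n=O(\ell)$, and the library has at most $nM^{nk_0}$ tasks. ∎

### Proof of Corollary 6

We may assume $|\mathcal A|\ge2$. With a uniform prior, the regularized and un-regularized values of any policy differ by an amount in $[0,H\log|\mathcal A|/\beta]$. Take $\beta=2H\log|\mathcal A|/\varepsilon$, and apply Theorem 5 with accuracy $1/\beta\le\varepsilon/2$. ∎

### Two Auxiliary Lemmas

**Lemma 9.** *Consider primitives with two actions, and a set $G$ of their states. Let $v_w\in\mathbb R^G$ be the restriction of $\beta V_w^*$ to $G$, and let $0<\delta\le1$. Suppose that no subspace of dimension at most $N+1$ is within sup distance $\delta$ of every $v_w$. If $\beta\varepsilon<\delta^2/40$, there is no zero-shot scheme of size $N$ for this number of primitives.*

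*Proof.* Add $K$ new states, called roots, with uniform prior, zero reward and no incoming transitions. In every primitive, the two actions at root $i$ move into $G$ according to distributions $q_{i1}$ and $q_{i2}$. Draw the pairs $(q_{i1},q_{i2})$ independently and uniformly from $\Omega$, the product of two simplices on $G$. Reveal the rest of the environment to the scheme.

A library task $w$ reveals only the numbers $q_{ia}\cdot v_w$. Condition on the transcript $\mathcal T$, including all of the scheme's random choices. Let $W$ be the span of the constant vector and the $N$ library vectors. Each query is a linear functional determined by the past. By induction on the queries, the pairs remain independent, and each is uniform on a slice of $\Omega$ parallel to $W^\perp\times W^\perp$.

By hypothesis and duality, there are a mixture $w$ and a vector $\nu\in W^\perp$ of unit $\ell_1$ norm with $\nu\cdot v_w>\delta$. Since $\nu$ sums to zero, $q=2\nu^+$ and $q'=2\nu^-$ are distributions. Put $\theta=\delta/(2\delta+\beta H)$ and

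$$
\Omega_1=(1-\theta)(q,q')+\theta\Omega,\qquad \Omega_2=(1-\theta)(q',q)+\theta\Omega .
$$

These subsets of $\Omega$ differ by a translation in $W^\perp\times W^\perp$. Thus root $i$ lies in each with the same conditional probability, say $\mu_i$.

If a root lies in $\Omega_a$, then in task $w$ the value $\beta Q^*$ of action $a$ exceeds that of the other action by at least

$$
\gamma\big[2(1-\theta)\delta-\theta\beta H\big]\ge\delta/2.
$$

A policy giving that action probability at most $1/2$ has KL divergence at least $\log\cosh(\delta/4)\ge\delta^2/40$ from $\pi^*$. By Equation (5), it is not $\varepsilon$-optimal. At every root, the scheme's policy gives some action probability at most $1/2$. Therefore

$$
\Pr(\text{success}\mid\mathcal T)\le\prod_i(1-\mu_i)=\Pr(\text{no root lies in }\Omega_1\mid\mathcal T).
$$

Let $\mathcal E$ be the event that every set $(1-\theta)y+\theta\Omega$, $y\in\Omega$, contains a root. The right side is at most $\Pr(\mathcal E^c\mid\mathcal T)$, so $\Pr(\text{success})\le\Pr(\mathcal E^c)$. Each of these sets contains a relative ball of a fixed radius. By compactness, $\Pr(\mathcal E^c)\to0$ as $K\to\infty$. For large $K$, some fixed environment therefore has success probability below $1/2$. ∎

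**Lemma 10.** *Let $f$ and $f'$ be independent copies of a random unit vector in a Hilbert space. If $f$ is always within distance $1/2$ of a fixed subspace of dimension $D$, then*

$$
D\ge\frac{9}{16\,\mathbb E|\langle f,f'\rangle|^2}.
$$

*Proof.* Let $\Pi$ be the projection onto the subspace, and let $\Sigma=\mathbb E[ff^*]$. Then

$$
\tfrac34\le\mathbb E\|\Pi f\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{D\operatorname{tr}(\Sigma^2)},
$$

and $\operatorname{tr}(\Sigma^2)=\mathbb E|\langle f,f'\rangle|^2$. ∎

Both lower bounds use the following component. A *tester* of length $m$ is specified by a function $\phi$ from sequences of $m$ primitive indices to $[0,1]$. Its states are the sequences of length at most $m$. Primitive $i$ appends $i$ to the current sequence, with zero reward, whatever the action. A complete sequence is absorbing and pays $\phi$ at every step. In the mixture $w$, the empty sequence has value $\gamma^mH\,\mathbb E_w\phi$, where the indices are drawn independently from $w$.

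### Proof of Theorem 7

**Step 1: the environment.** Index the primitives by $0,\dots,d$. Let $m=\lfloor H\rfloor$, $B=\beta H$ and $B'=\gamma^{m+1}B$, so that $B/8\le B'\le B$. Let $n_i$ count the occurrences of $i$ in a sequence. For $u\in[-1,1]^{3d}$, define

$$
\phi_u=\frac12+\frac1{6d}\sum_{i=1}^d\Big(u_{i1}\frac{n_i}m+u_{i2}\cos\frac{n_i}{\sqrt m}+u_{i3}\sin\frac{n_i}{\sqrt m}\Big).
$$

Put $\psi(y)=(1-y+ye^{i/\sqrt m})^m$ and $\mathbf a(y)=(y,\operatorname{Re}\psi(y),\operatorname{Im}\psi(y))$. Then

$$
Y_u(w):=B'\,\mathbb E_w\phi_u=\frac{B'}2+\frac{B'}{6d}\sum_{i=1}^du_i\cdot \mathbf a(w_i).
$$

A state $(u,t)$ has two zero-reward actions with prior weights proportional to $(1,e^{-t})$. They lead, respectively, to a zero-reward absorbing state and to the tester $\phi_u$. With $\mathrm{sp}(y)=\log(1+e^y)$,

$$
v_w(u,t)=\mathrm{sp}(Y_u(w)-t)-\mathrm{sp}(-t).
$$

Let $\xi$ be a positive odd multiple of $\pi$, chosen below, and set

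$$
\delta=\frac{e^{-4\xi}}{32(B+10\xi)}.
$$

Let $\Gamma$ be the compact set of pairs $(u,t)$ with $-5\xi-1\le t\le B+5\xi+1$. Choose a finite net $G\subset\Gamma$ so fine that rounding to $G$ changes every $v_w$ by at most $\delta$. The environment contains the states in $G$ and their testers.

Suppose a scheme of size $N$ exists and $\beta\varepsilon<\delta^2/40$. By Lemma 9, a subspace of dimension at most $N+1$ approximates every $v_w$ on $G$ within $\delta$. Extend its elements to $\Gamma$ by rounding, and adjoin $\mathrm{sp}(-t)$. This gives a space of dimension at most $N+2$ that approximates every function $\mathrm{sp}(Y_u(w)-t)$ on $\Gamma$ within $2\delta$.

**Step 2: extracting one frequency.** The function $k(y)=\mathrm{sp}(y+1)-2\,\mathrm{sp}(y)+\mathrm{sp}(y-1)$ is the logistic density convolved with the triangular density on $[-1,1]$. Its Fourier transform at $\xi$ is

$$
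\widehat k=\frac{\pi\xi}{\sinh\pi\xi}\cdot\frac4{\xi^2}\ge e^{-4\xi},
$$

and its mass outside $[-5\xi,5\xi]$ is at most $2e^{1-5\xi}$. Define the linear map

$$
(\mathcal Lg)(u)=\frac1{\widehat k}\int_{-5\xi}^{B+5\xi}\big[g(u,t-1)-2g(u,t)+g(u,t+1)\big]e^{i\xi t}\,dt .
$$

Its sup norm is at most $1/(8\delta)$. It sends $\mathrm{sp}(Y_u(w)-t)$ to within $2e^{1-\xi}<1/4$ of

$$
f_w(u)=e^{i\xi Y_u(w)}.
$$

Consequently every $f_w$ is within $1/2$ of a fixed complex space of dimension at most $N+2$. This holds in the sup norm, and hence in $L^2$ of the uniform distribution on $u$, where the $f_w$ are unit vectors.

**Step 3: the vectors $f_w$ are nearly orthogonal.** Let $\omega=\xi B'/(6d)$. Since $\beta\ge1$ and $\xi>3$, we have $\omega\ge m/(16d)$. Integrating over the independent coordinates of $u$ gives

$$
|\langle f_w,f_{w'}\rangle|\le\prod_{i=1}^d\min\Big\{1,\frac1{\omega\|\mathbf a(w_i)-\mathbf a(w_i')\|_\infty}\Big\}. \tag{8}
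$$

On $[0,1]$ we have $|\psi''|\le m$ and

$$
|\psi'|\ge2m\sin\frac1{2\sqrt m}\,\cos^{m-1}\frac1{2\sqrt m}\ge0.83\sqrt m .
$$

Write $\tau=|y-y'|$. Taylor's formula gives $\|\mathbf a(y)-\mathbf a(y')\|_\infty\ge\sqrt m\,\tau/5$ when $\tau\le1/\sqrt m$. The first coordinate gives the lower bound $\tau$ in every case.

Draw $w_1,\dots,w_d$ independently and uniformly from $[0,1/d]$, with the remaining weight on primitive 0. Draw $w'$ independently in the same way. Each $|w_i-w_i'|$ has density at most $2d$. The factors in Equation (8) are independent, and each has mean square at most

$$
2d\Big(\frac{10}{\omega\sqrt m}+\frac{\sqrt m}{\omega^2}\Big)\le\frac{52d^2}{\omega\sqrt m}.
$$

Lemma 10 now gives

$$
N+2\ge\frac9{16}\Big(\frac{\omega\sqrt m}{52d^2}\Big)^d=\Omega_d\big((\xi\beta H^{3/2})^d\big).
$$

**Step 4: choosing $\xi$.** Since $B\ge2$ and $\xi\ge\pi$, we have $B+10\xi\le Be^\xi$. Thus $\delta^2/40\ge e^{-10\xi}/(41000B^2)$. For small enough $c$, the hypothesis gives $\sqrt{\beta\varepsilon}\le1/(41000B^2)$.

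Take $\xi$ to be the largest odd multiple of $\pi$ with $e^{-10\xi}>\sqrt{\beta\varepsilon}$, which is positive for small $c$. Then $\beta\varepsilon<\delta^2/40$, as required. Finally, $\xi=\Omega(\log(1/(\beta\varepsilon)))=\Omega(\log(1/\varepsilon))$, because $\beta\le\varepsilon^{-1/5}$. ∎

### Proof of Theorem 8

Choose a prime $q$ with $\sqrt M/2\le q\le\sqrt M$, so that $q\ge m^2$. Index $q^2$ primitives by the points of $\mathbb F_q^2$, and let the others be duplicates. For each of the $q^m$ polynomials $g$ of degree less than $m$, let $w_g$ be uniform on the graph of $g$.

For every set $\mathcal F$ of such polynomials, build a tester of length $m$. It pays one if the $m$ points have distinct first coordinates and their interpolating polynomial belongs to $\mathcal F$. Otherwise it pays zero. Let $G$ consist of the initial states of these testers.

Under $w_g$, the first coordinates are distinct with a probability that is independent of $g$ and at least $1-m^2/(2q)\ge1/2$. Hence

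$$
v_{w_g}(\mathcal F)=b\,\mathbf 1[g\in\mathcal F],\qquad b\ge\beta H\gamma^m/2\ge\gamma^m/2 .
$$

Take $\delta=\gamma^m/8$, so that $\delta\le b/4$. Since $\gamma^H\ge1/4$, the choice of $m$ gives $\gamma^{2m}\ge\sqrt{\beta\varepsilon}$. Therefore $\delta^2/40\ge\sqrt{\beta\varepsilon}/2560>\beta\varepsilon$.

If a scheme of size $N$ exists, Lemma 9 gives a space of dimension at most $N+1$ within $\delta$ of every $v_{w_g}$. After adjoining the constants, it is within $1/2$ of every function $2\cdot\mathbf 1[g\in\mathcal F]-1$. These $q^m$ functions are orthonormal when $\mathcal F$ is uniformly random. Lemma 10, applied with $g$ uniform, gives

$$
N+2\ge\tfrac9{16}\,q^m\ge\tfrac9{16}(M/4)^{m/2}.\qquad ∎
$$
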